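# RESIDUAL EMPIRICAL PROCESSES FOR TIME-VARYING AUTOREGRESSIONS: A SHORT PROOF WITHOUT CUMULANTS

Claude

*Autonomous unpublished manuscript*

Chandler and Polonik (2017) showed that, in a time-varying autoregression, the sequential empirical distribution functions of the residuals and of the innovations differ by $o_P(n^{-1/2})$. We give a short, self-contained proof. Like them, we assume a summable moving average representation, a Lipschitz error density, a volatility bounded above and below, and rate and bracketing entropy conditions on the estimator. Their cumulant condition is replaced by a finite variance, and their extra conditions for uniformity over the real line are dropped. The entropy condition is taken in the form their proof uses: the entropy integral is small near zero, uniformly in large $n$. An example shows that the conclusion can fail if the integral is merely bounded.

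**Keywords:** Bracketing; exponential inequality; residual empirical process; self-normalization; time-varying autoregression.

## 1. INTRODUCTION

Let $Y_t=Y_{t,n}$ follow the time-varying autoregressive (AR) model

$$Y_t=\boldsymbol\theta\left(\tfrac tn\right)'\mathbf Y_{t-1}+\eta_t,\qquad \eta_t=\sigma\left(\tfrac tn\right)\epsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $\mathbf Y_{t-1}=(Y_{t-1},\dots,Y_{t-p})'$, $\boldsymbol\theta=(\theta_1,\dots,\theta_p)'$, and the $\epsilon_t$ are i.i.d. with mean 0 and variance 1. An estimator $\widehat{\boldsymbol\theta}$ yields residuals $\widehat\eta_t=Y_t-\widehat{\boldsymbol\theta}(t/n)'\mathbf Y_{t-1}$. Put

$$\widehat F_n(\alpha,z)=\frac1n\sum_{t=1}^{\lfloor\alpha n\rfloor}\mathbf 1\{\widehat\eta_t\le z\},\qquad F_n(\alpha,z)=\frac1n\sum_{t=1}^{\lfloor\alpha n\rfloor}\mathbf 1\{\eta_t\le z\}.$$

The main result of Chandler and Polonik (2017), henceforth CP, is their Theorem 2. Under regularity conditions on the model, and rate and entropy conditions on a possibly non-parametric estimator, it asserts that

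$$\sup_{\alpha\in[0,1],\,z\in\mathbb R}|\widehat F_n(\alpha,z)-F_n(\alpha,z)|=o_P(n^{-1/2}). \tag{2}$$

For constant coefficients, results of this kind begin with Boldin (1982); see also Bai (1994), Lee and Wei (1999) and Koul (2002). In general non-parametric autoregressions the estimation effect does not vanish (Selk and Neumeyer, 2013). Empirical process theory for non-stationary arrays has since been developed by Phandoidaen and Richter (2021) and Scholze and Steland (2024), among others, but we know of no other proof of CP's theorem.

CP split $\widehat F_n-F_n$ into a martingale part and a drift, and they linearize the drift into weighted sums of the $Y_t$. We keep this decomposition. They treat the martingale part by a maximal inequality, with separate estimates for large $|z|$. For the weighted sums they bound cumulants of all orders, deduce an exponential inequality, and chain a second time. Both chaining arguments are carried out by reference to van de Geer (2000).

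Three observations shorten the proof.

- *The weighted sums need no chaining.* The entropy condition provides $e^{o(\sqrt n)}$ brackets of width $o(n^{-1/2})$, and a union bound at this single scale suffices.
- *They need no cumulants.* A self-normalized inequality holds under a finite variance, and CP's rate condition is just what makes its random normalizer negligible.
- *Large $|z|$ needs no separate treatment.* By Markov's inequality, each tail of the real line is one cell of a grid.

What remains is one telescoping sum for the martingale part, which we give in full.

The tools themselves are known. Lemma 1 is the exponential supermartingale behind the inequality of Freedman (1975). Chaining indicators down to a last scale and finishing by monotonicity is the method of Dudley (1978) for classes of sets. The self-normalized bound is that of Bercu and Touati (2008, Lemmas 2.1 and B.1); see also Delyon (2009). The first-passage argument in Section 4.3 is of the classical Lévy–Ottaviani type. We prove what we use of each.

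Section 2 states the results on residuals and compares the assumptions with CP's. This includes the precise meaning of the entropy condition, whose printed form in CP is too weak for (2). Section 3 states the inequality for weighted sums, and Section 4 contains the proofs. We do not treat CP's further results on variance estimation, weak convergence and testing.

*Remark on measurability.* Statements about suprema that are not measurable are meant in outer probability.

## 2. RESIDUAL EMPIRICAL PROCESSES UNDER A BRACKETING CONDITION

For $g:[0,1]\to\mathbb R$ let $\|g\|_n^2=n^{-1}\sum_{t=1}^ng(t/n)^2$, and for $\mathbf g=(g_1,\dots,g_p)'$ let $\|\mathbf g\|_n=\sum_k\|g_k\|_n$. Given a class $\mathcal G$, let $N_n(v)$ be the least number of brackets $\{g:\underline g\le g\le\overline g\}$ with $\|\overline g-\underline g\|_n\le v$ that cover $\mathcal G$.

**Assumptions.**

(i) For $1\le t\le n$, $Y_t=\sum_{j\ge0}a_{t,n}(j)\epsilon_{t-j}$ with non-random coefficients. The distribution function $F$ of $\epsilon_t$ has a Lipschitz density $f$, and $0<m_*\le\sigma(u)\le m^*<\infty$ for all $u$.

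(ii) $|a_{t,n}(j)|\le a(j)$ for a non-increasing sequence with $A=\sum_{j\ge0}a(j)<\infty$.

The entropy condition on $\mathcal G$ is

$$I_n(\delta_n):=\int_{n^{-1/2}}^{\sqrt{\delta_n}}\sqrt{\log N_n(u^2)}\,du\to0\qquad\text{whenever }1/n\le\delta_n\to0. \tag{3}$$

Write $F^{(t)}(z)=F(z/\sigma(t/n))$ for the distribution function of $\eta_t$, and let $x_t(\mathbf g)=\mathbf g(t/n)'\mathbf Y_{t-1}$. The martingale part is described by the process

$$\nu_n(\alpha,z,\mathbf g)=\frac1{\sqrt n}\sum_{t=1}^{\lfloor\alpha n\rfloor}\Big[\mathbf 1\{\eta_t\le z+x_t(\mathbf g)\}-F^{(t)}\big(z+x_t(\mathbf g)\big)\Big].$$

**Theorem 1.** Under (i), (ii) and (3), for every $\delta_n\to0$,

$$\sup_{\alpha\in[0,1],\,z\in\mathbb R}\ \sup_{\mathbf g\in\mathcal G^p:\,\|\mathbf g\|_n\le\delta_n}|\nu_n(\alpha,z,\mathbf g)-\nu_n(\alpha,z,\mathbf 0)|=o_P(1).$$

**Further assumptions.**

(iii) $P(\widehat{\boldsymbol\theta}-\boldsymbol\theta\in\mathcal G^p)\to1$.

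(iv) There are positive sequences $m_n,\beta_n$ with $\|\widehat{\boldsymbol\theta}-\boldsymbol\theta\|_n=O_P(m_n^{-1})$, $\max_{1\le t\le n}Y_t^2=O_P(\beta_n^2)$ and $\sqrt n\,\beta_n^2/m_n^2\to0$.

**Theorem 2.** Under (i)–(iv) and (3), relation (2) holds. If (3) is weakened to $I_n(n^{-1/4})=O(1)$, then (2) holds with $O_P$ in place of $o_P$.

*Discussion of assumptions.* Theorems 1 and 2 correspond to CP's theorems with the same numbers, in the strongest case where $z$ ranges over $\mathbb R$. Assumptions (i)–(iv) follow from the hypotheses of CP's Theorem 2. For (ii), take $a(j)=\sup_{i\ge j}K/\ell(i)$ in their notation. We do not need:

- their Assumption (iii), on $\sup_{\mathbf g}\max_t|x_t(\mathbf g)|$;
- their Assumption (iv), on the tails of $f$;
- their Assumption (v), on cumulants;
- the uniform bound on $\mathcal G$ and the second entropy integral in their Assumption (vii).

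For instance, if $\mathrm E|\epsilon_t|^r<\infty$ for some $r>4$, then $\mathrm E|Y_t|^r$ is bounded and we may take $\beta_n=n^{1/r}$. The rate condition becomes $m_n/n^{1/4+1/r}\to\infty$.

Condition (3) holds if $\int_0^1\sup_n\sqrt{\log N_n(u^2)}\,du<\infty$, and in particular if $\log N_n(v)\le Cv^{-\gamma}$ with $\gamma<1$. CP print their condition (7) as $\int_{c/n}^1\sqrt{\log N_n(u^2)}\,du<\infty$ for all $n$. Their proof, however, applies their Lemma 1 with $\tau^2=\delta_n$ and arbitrarily small $\eta$, and hypothesis (28) of that lemma then requires (3). The distinction matters because the metric depends on $n$. No proof can rest on finiteness of the integral, or even on a bound uniform in $n$.

**Proposition 1.** There are a model (1), a class $\mathcal G$ and an estimator that satisfy all printed hypotheses of CP's Theorem 2, with both entropy integrals bounded uniformly in $n$, such that along a subsequence

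$$P\Big(\sqrt n\,\big[\widehat F_n(1,0)-F_n(1,0)\big]\ge0.1\Big)\to1.$$

Thus the $O_P$ in the second assertion of Theorem 2 cannot be improved. The proposition is not used in proving the theorems.

## 3. WEIGHTED SUMS UNDER A FINITE VARIANCE

The next result takes the place of CP's Lemmas 2 and 3 and their Theorem 6 in the proof of (2). Let

$$W_n=A\max_{1\le t\le n}\sum_{j\ge0}a(j)\,(1+\epsilon_{t-j}^2).$$

**Theorem 3.** Suppose that model (1) satisfies (i) and (ii).

(a) For non-random $b_1,\dots,b_n$ and $x>0$,

$$P\Big(\Big|\sum_{t=1}^nb_tY_t\Big|>x+W_n\sum_{t=1}^nb_t^2\Big)\le2e^{-x}.$$

(b) If $\beta_n>0$ and $\max_{1\le t\le n}Y_t^2=O_P(\beta_n^2)$, then $\liminf\beta_n>0$ and $W_n=O_P(\beta_n^2)$.

## 4. PROOFS

Throughout, $n$ is large, and $C$ denotes constants depending only on $p,f,m_*,m^*$ and $A$. Let $\mathcal F_t$ be generated by $\epsilon_s$, $s\le t$. A Lipschitz density is bounded, so the densities $f^{(t)}$ of the $F^{(t)}$ are bounded by $C$ and are $C$-Lipschitz.

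The terms $t\le p$ contribute $O(1)$ to $\sqrt n\,\nu_n$, $n\widehat F_n$ and $nF_n$, and we discard them. Unless indicated otherwise, $t$ ranges over $p<t\le n$.

Put $R=1+(n^{-1}\sum_{t=1}^nY_t^2)^{1/2}$. Since $\mathrm EY_t^2\le A^2$, we have $R=O_P(1)$. By the Cauchy–Schwarz inequality, for every function $g$,

$$\sum_t|g(t/n)Y_{t-k}|\le Rn\|g\|_n,\qquad k=1,\dots,p. \tag{4}$$

### 4.1. An exponential inequality and a family of brackets

Call $\xi=(\xi_t)$ a *threshold* if each $\xi_t$ is $\mathcal F_{t-1}$-measurable with values in $[-\infty,\infty]$. Define

$$M(\xi)=\sum_t\big[\mathbf 1\{\eta_t\le\xi_t\}-F^{(t)}(\xi_t)\big],\qquad\rho(\xi,\zeta)=\sum_t|F^{(t)}(\xi_t)-F^{(t)}(\zeta_t)|.$$

Then $\sqrt n\,\nu_n(\alpha,z,\mathbf g)=M(\xi(\alpha,z,\mathbf g))$, where $\xi_t(\alpha,z,\mathbf g)$ equals $z+x_t(\mathbf g)$ for $t\le\alpha n$ and $-\infty$ otherwise.

**Lemma 1.** For thresholds $\xi,\zeta$ and $0\le\lambda\le1$,

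$$\mathrm E\exp\big\{\lambda[M(\xi)-M(\zeta)]-\lambda^2\rho(\xi,\zeta)\big\}\le1.$$

*Proof.* Given $\mathcal F_{t-1}$, the variable $D_t=\mathbf 1\{\eta_t\le\xi_t\}-\mathbf 1\{\eta_t\le\zeta_t\}$ has mean $\mu_t=F^{(t)}(\xi_t)-F^{(t)}(\zeta_t)$ and second moment $|\mu_t|$. As $e^y\le1+y+y^2$ for $|y|\le1$, we get $\mathrm E(e^{\lambda D_t}\mid\mathcal F_{t-1})\le\exp(\lambda\mu_t+\lambda^2|\mu_t|)$. Now condition successively. □

Let $H(v)=\log N_n(v)+\log(1/v)$, a non-increasing function of $v$.

**Lemma 2.** Let $1/n\le v\le1/2$ and $H(v)<\infty$. There is a family $\mathcal B(v)$ of at most $e^{CH(v)}$ thresholds with the following property. For all $\alpha$, $z$ and $\mathbf g\in\mathcal G^p\cup\{\mathbf 0\}$ with $\|\mathbf g\|_n\le1$, there are $\xi^-,\xi^+\in\mathcal B(v)$ such that

$$\xi^-\le\xi(\alpha,z,\mathbf g)\le\xi^+,\qquad\rho(\xi^-,\xi^+)\le CRnv.$$

*Proof.* Let the grid $Z_v$ consist of $\pm\infty$ and the points $iv$ with integer $|i|\le\lceil v^{-2}\rceil$. For neighbours $z^-<z^+$ in $Z_v$ and every real $x$,

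$$F^{(t)}(z^++x)-F^{(t)}(z^-+x)\le Cv(1+|x|). \tag{5}$$

For a bounded cell this follows from $f^{(t)}\le C$. For the two unbounded cells the left side is at most $P(|\eta_t-x|\ge1/v)\le v(m^*+|x|)$.

Enclose $z$ between neighbours $z^\pm\in Z_v$, and $\alpha$ between consecutive multiples $\alpha^\pm$ of $v$. Enclose each $g_k$ in a bracket $[\underline g_k,\overline g_k]$ from a fixed minimal cover of $\mathcal G$ at width $v$, augmented by $[0,0]$. Set

$$x_t^+=\sum_{k=1}^p\max\big\{\underline g_k(t/n)Y_{t-k},\ \overline g_k(t/n)Y_{t-k}\big\},$$

and define $x_t^-$ with minima. Let $\xi_t^\pm=z^\pm+x_t^\pm$ for $t\le\alpha^\pm n$, and $\xi_t^\pm=-\infty$ otherwise. These thresholds enclose $\xi(\alpha,z,\mathbf g)$, and at most $Cv^{-3}(N_n(v)+1)^p\le e^{CH(v)}$ of them arise. By (5) and then (4),

$$\rho(\xi^-,\xi^+)\le(nv+1)+C\sum_t(x_t^+-x_t^-)+Cv\sum_t(1+|x_t(\mathbf g)|)\le CRnv.\qquad\square$$

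### 4.2. Proof of Theorem 1

*Choice of scales.* Enlarging $\delta_n$, we may assume $\delta_n\ge n^{-1/4}$. For $j\ge0$ put $v_j=4^{-j}\delta_n$ and $H_j=H(v_j)$. By monotonicity, $\sqrt{v_jH_j}\le2\int_{\sqrt{v_j}/2}^{\sqrt{v_j}}\sqrt{H(u^2)}\,du$. Hence (3) gives

$$\kappa_n:=\sum_{j:\,v_j\ge4/n}\sqrt{v_jH_j}\le2I_n(\delta_n)+2\int_0^{\sqrt{\delta_n}}\sqrt{\log u^{-2}}\,du\to0. \tag{6}$$

In particular $\kappa_n$ is bounded, so $16\le H_0\le\kappa_n^2/\delta_n\le nv_0$ for large $n$. Let $J$ be the largest index with $H_J\le nv_J$. Since $H_J\ge16$, we have $v_{J+1}\ge4/n$, and the index $J+1$ occurs in (6). By maximality of $J$, $nv_{J+1}\le\sqrt{nv_{J+1}H_{J+1}}\le\kappa_n\sqrt n$. Therefore

$$H_J\le nv_J\le4\kappa_n\sqrt n. \tag{7}$$

*A union bound.* For $0\le j\le J$, apply Lemma 1 with $\lambda_j=\sqrt{H_j/(nv_j)}\le1$ to all ordered pairs $\xi,\zeta$ from $\mathcal B(v_j)\cup\mathcal B(v_{j-1})$, the second family being omitted when $j=0$. There are at most $e^{CH_j}$ pairs. By Markov's inequality, outside an event of probability at most $e^{-H_j}\le v_j$, all of them satisfy

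$$|M(\xi)-M(\zeta)|\le\lambda_j\rho(\xi,\zeta)+\frac{CH_j}{\lambda_j}=\Big(\frac{\rho(\xi,\zeta)}{nv_j}+C\Big)\sqrt{nv_jH_j}. \tag{8}$$

So with probability at least $1-2\delta_n$, (8) holds at all levels at once. We work on this event.

*Telescoping.* Let $\xi=\xi(\alpha,z,\mathbf g)$ with $\mathbf g\in\mathcal G^p\cup\{\mathbf 0\}$ and $\|\mathbf g\|_n\le\delta_n$. Let $\xi^{j,\pm}\in\mathcal B(v_j)$ be given by Lemma 2. Both are within $\rho$-distance $CRnv_j$ of $\xi$. Summing (8) along the chain $\xi^{0,+},\xi^{1,+},\dots,\xi^{J,+},\xi^{J,-}$ gives

$$|M(\xi^{J,\pm})-M(\xi^{0,+})|\le CR\kappa_n\sqrt n.$$

Indicators and distribution functions are monotone, so

$$M(\xi^{J,-})-\rho(\xi^{J,-},\xi^{J,+})\le M(\xi)\le M(\xi^{J,+})+\rho(\xi^{J,-},\xi^{J,+}).$$

With Lemma 2 and (7), this yields $|M(\xi)-M(\xi^{0,+})|\le CR\kappa_n\sqrt n$.

The same holds for $\zeta=\xi(\alpha,z,\mathbf 0)$. By (4), $\rho(\xi,\zeta)\le CRnv_0$, and hence $\rho(\xi^{0,+},\zeta^{0,+})\le CRnv_0$. One more use of (8), with $j=0$, gives

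$$|\nu_n(\alpha,z,\mathbf g)-\nu_n(\alpha,z,\mathbf 0)|\le CR\kappa_n, \tag{9}$$

uniformly in $\alpha,z,\mathbf g$. The right side is $o_P(1)$. □

### 4.3. Proof of Theorem 3

(a) By (i), $\sum_{t=1}^nb_tY_t=\sum_{s\le n}w_s\epsilon_s$ with $w_s=\sum_{t=s\vee1}^nb_ta_{t,n}(t-s)$. The Cauchy–Schwarz inequality gives $w_s^2\le A\sum_{t=s\vee1}^nb_t^2a(t-s)$, so

$$\sum_{s\le n}w_s^2(1+\epsilon_s^2)\le W_n\sum_{t=1}^nb_t^2.$$

For all real $y$ we have $e^{y-y^2/2}\le1+y+y^2/2$. Indeed, $y-y^2/2\le\log(1+y)$ for $y\ge0$, and $e^y\le1+y+y^2/2$ for $y\le0$. Thus $\mathrm E\exp(w_s\epsilon_s-w_s^2\epsilon_s^2/2)\le e^{w_s^2/2}$. By independence and Fatou's lemma,

$$\mathrm E\exp\Big\{\sum_{s\le n}w_s\epsilon_s-\frac12\sum_{s\le n}w_s^2(1+\epsilon_s^2)\Big\}\le1.$$

Apply Markov's inequality for $b$ and for $-b$.

(b) Write $Y_t=\pi_t+\eta_t$, where $\pi_t=\boldsymbol\theta(t/n)'\mathbf Y_{t-1}$ is $\mathcal F_{t-1}$-measurable. Since $\eta_n$ has a bounded density, $P(|Y_n|\le y)\le Cy$. This forces $\liminf\beta_n>0$.

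At the first $t>p$ with $|\pi_t|>y+2m^*$, Chebyshev's inequality gives $|\eta_t|\le2m^*$ with conditional probability at least $3/4$, and in that case $|Y_t|>y$. Hence

$$P\big(\max_t|\pi_t|>y+2m^*\big)\le\tfrac43P\big(\max_t|Y_t|>y\big).$$

It follows that $\max_t|\eta_t|=O_P(\beta_n)$. As $\sigma\ge m_*$ and $\epsilon_1,\dots,\epsilon_p$ are $O_P(1)$, we get $\max_{1\le s\le n}\epsilon_s^2=O_P(\beta_n^2)$. Finally, since $a$ is non-increasing,

$$W_n\le A^2\max_{1\le s\le n}(1+\epsilon_s^2)+A\sum_{j\ge0}a(j)(1+\epsilon_{-j}^2),$$

and the last term has expectation $2A^2$. □

### 4.4. Proof of Theorem 2

Let $\widehat{\mathbf g}=\widehat{\boldsymbol\theta}-\boldsymbol\theta$, $x_t=x_t(\widehat{\mathbf g})$ and $Q_n=n\|\widehat{\mathbf g}\|_n^2$. By (iv) and Theorem 3(b),

$$\Big(1+W_n+\max_{1\le s\le n}Y_s^2\Big)Q_n=o_P(\sqrt n). \tag{10}$$

By (iii) and (10), we may restrict attention to the event that $\widehat{\mathbf g}\in\mathcal G^p$ and $\|\widehat{\mathbf g}\|_n\le\delta_n:=n^{-1/4}$. For this $\delta_n$ take $\kappa_n$ and $J$ from Section 4.2, and put $v=v_J$.

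Since $\widehat\eta_t=\eta_t-x_t$,

$$n\big[\widehat F_n(\alpha,z)-F_n(\alpha,z)\big]=\sqrt n\,\big[\nu_n(\alpha,z,\widehat{\mathbf g})-\nu_n(\alpha,z,\mathbf 0)\big]+\Delta(\alpha,z),$$

where $\Delta(\alpha,z)=\sum_{t\le\alpha n}[F^{(t)}(z+x_t)-F^{(t)}(z)]$. The first term is controlled by (9). We replace $\Delta$ by a linear expression in three steps.

1. Round $z$ up to $z^+\in Z_v$. By (5), used at $x=x_t$ and at $x=0$, and by (4), this changes $\Delta$ by at most $CRnv$. As $\Delta(\alpha,\infty)=0$, only finite $z^+$ remain to be considered.

2. Replace each summand by $f^{(t)}(z^+)x_t$. Since $f^{(t)}$ is Lipschitz, the total error is at most $C\sum_tx_t^2\le CQ_n\max_{1\le s\le n}Y_s^2$.

3. Take a bracket from the fixed cover at width $v$ that contains $\widehat g_k$. Replace $\widehat g_k$ by the function $g_k^\circ$ in this bracket that is pointwise closest to zero. By (4) the error is at most $CRnv$. Moreover, $|g_k^\circ|\le|\widehat g_k|$.

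The result is $\sum_{k=1}^pL_k$, where

$$L_k=\sum_{t\le\alpha n}f^{(t)}(z^+)\,g_k^\circ(t/n)\,Y_{t-k}.$$

The squared weights of $L_k$ sum to at most $CQ_n$. The weight vector is determined by $k$, $\lfloor\alpha n\rfloor$, $z^+$ and one bracket, so it belongs to a non-random list of at most $ne^{CH_J}$ vectors. Apply Theorem 3(a) to every vector on the list, with $x=CH_J+2\log n$. With probability at least $1-2/n$, we obtain for all $k,\alpha,z$

$$|L_k|\le C(H_J+\log n+W_nQ_n).$$

By (7) and (10), $\sup_{\alpha,z}|\Delta(\alpha,z)|\le CR\kappa_n\sqrt n+o_P(\sqrt n)$. Together with (9), this gives

$$\sqrt n\,\sup_{\alpha,z}|\widehat F_n(\alpha,z)-F_n(\alpha,z)|\le CR\kappa_n+o_P(1).$$

The derivation of this bound used only that $\kappa_n$ is bounded. By the inequality in (6), $\kappa_n\le2I_n(n^{-1/4})+o(1)$, and both assertions follow. □

### 4.5. Proof of Proposition 1

Take $p=1$, $\theta=0$, $\sigma=1$ and standard normal errors, so that $Y_t=\epsilon_t$. All of CP's conditions on the model and the errors hold, with $\beta_n^2=\log n$.

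*The class.* For a prime $q$ let $k=\lfloor\sqrt q\rfloor$, and split the points $t/q$, $1\le t\le k^2$, into $k$ consecutive blocks of size $k$. Let $\mathcal G_q$ consist of the $2^k$ functions that vanish off these points and, on each block, are identically $0$ or identically $q^{-1/2}$. Put $\mathcal G=\bigcup_q\mathcal G_q$, a uniformly bounded class.

The functions in $\mathcal G_q$ vanish on the grid $\{t/n\}$ unless $q$ divides $n$, and the envelope of $\mathcal G_q$ has $\|\cdot\|_n$-norm at most $n^{-1/2}$. Off the grid, brackets can be widened at no cost. If $\omega\le\log_2n$ is the number of prime divisors of $n$, it follows that

$$N_n(v)\le\begin{cases}1+\omega2^{\sqrt n}&\text{for all }v>0,\\1+\omega&\text{for }v\ge n^{-1/2},\\1&\text{for }v\ge(\omega/n)^{1/2}.\end{cases}$$

Hence

$$\int_0^1\log N_n(u)\,du\le n^{-1/2}\log(1+\omega2^{\sqrt n})+(\omega/n)^{1/2}\log(1+\omega)=O(1).$$

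Likewise, $\int_0^1\sqrt{\log N_n(u^2)}\,du$ is at most the sum of the square roots of these two terms. The envelope $G$ of $\mathcal G$ satisfies $\sum_{t=1}^nG(t/n)^6\le\sum_qq^{-2}\le1$. Thus $\mathrm E\max_{1\le t\le n}|G(t/n)Y_{t-1}|^6\le15$, which gives CP's Assumption (iii).

*The estimator.* If $n$ is not prime, let $\widehat\theta=0$. If $n$ is prime, let $k=\lfloor\sqrt n\rfloor$, and let $S_i$ be the sum over the $i$th block of

$$d_t=\mathbf 1\{Y_t\le n^{-1/2}Y_{t-1}\}-\mathbf 1\{Y_t\le0\},\qquad1\le t\le k^2.$$

Choose $\widehat\theta\in\mathcal G_n$ to be non-zero exactly on the blocks with $S_i>0$. The rate condition holds with $m_n=\sqrt n$, and

$$n\big[\widehat F_n(1,0)-F_n(1,0)\big]=\sum_{i=1}^kS_i^+.$$

By rotational symmetry, $d_t$ takes each of the values $\pm1$ with probability $r=\arctan(n^{-1/2})/(2\pi)$, and $kr\to1/(2\pi)$. Let $U_i$ and $V_i$ count the values $+1$ and $-1$ in block $i$. Then $U_i-U_iV_i\le S_i^+\le U_i$.

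The event $d_t=1$ forces $\epsilon_t,\epsilon_{t-1}>0$, and $d_s=-1$ forces $\epsilon_s,\epsilon_{s-1}\le0$. These events are therefore disjoint if $|s-t|\le1$. For $|s-t|\ge2$, $d_s$ and $d_t$ are independent. Consequently, for large $n$,

$$\mathrm ES_i^+\ge kr-(kr)^2>0.13,\qquad\mathrm E(S_i^+)^2\le3kr+(kr)^2=O(1).$$

The sums over non-adjacent blocks are independent, so $\operatorname{Var}\sum_iS_i^+=O(k)$. Chebyshev's inequality gives $P(\sum_iS_i^+\ge0.1\sqrt n)\to1$ along the primes. □
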